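# The Cost of Changing the Inner Product in a Proximity Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the proximity operator of a convex function in one inner product are needed to approximate its proximity operator in another. For every pair of equivalent inner products on a Hilbert space that are not nearly proportional, the optimal deterministic count at small tolerance $\varepsilon$ is $\nu\log(1/\varepsilon)$, up to absolute constants. The index $\nu$ is the least value of $k+\sqrt{\kappa_k}$, where $\kappa_k$ is the condition number left after deleting $k$ eigenvalues from the two ends of the spectrum. The upper bound is attained by taking long proximal gradient steps from weighted centroids. The lower bound holds for each fixed pair, for arbitrary step lengths, and when the number of evaluations far exceeds the dimension. We apply the result to mass lumping, Sobolev inner products, quasi-Newton updates and proximal Newton subproblems.

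## 1. Introduction

We study the cost of computing

$$
\bar x=\operatorname{Prox}_{\phi}(z):=\operatorname*{arg\,min}_{y\in X}\Big\{\phi(y)+\tfrac12\|y-z\|^2\Big\},\tag{1.1}
$$

where $X$ is a real Hilbert space, $\phi$ is convex, and the proximity operator of $\phi$ is available only in a second inner product $a(x,y)=\langle Ax,y\rangle$. In discretized optimal control, for instance, $X$ carries a finite element inner product, while the proximity operator has a closed form only in a diagonal one. A proximal Newton step also has the form (1.1), with the model Hessian defining the inner product of $X$.

Baraldi, Kouri and Maia [3] extend the trust-region method of [2] to inexact proximity operators, and (1.1) is one of their two main applications. They approximate $\bar x$ by a weighted proximal gradient iteration [3, Section 4.2]. If $\kappa$ is the condition number of $A$, this iteration, with a tuned step, has a guarantee of order $\kappa\log(1/\varepsilon)$ evaluations. Accelerated gradient methods [20] and Douglas–Rachford splitting [11] replace $\kappa$ by $\sqrt\kappa$. Since the trust-region method solves (1.1) many times for one known operator $A$, it is natural to ask for the best possible rate for that operator.

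For linear problems, the condition number is a poor guide: conjugate gradients benefit from clustered spectra [1] and can converge superlinearly [25]. Those arguments use polynomials in $A$ and do not extend to nonlinear proximity operators. For a rank-$k$ change of inner product, Becker, Fadili and Ochs [5] reduce (1.1) to an equation in $k$ unknowns, which they solve by bisection for $k=1$ or by a locally convergent semismooth Newton method. See [9, 14] for other structured cases. Nesting an accelerated method inside a cutting-plane method, as in [12], handles $k$ exceptional directions but multiplies the two costs.

Lower bounds for proximal oracles [22, 26] choose the problem, including its dimension, after the number of evaluations is fixed. They therefore say little about a given $A$. In fixed dimension, Nemirovski and Yudin [19] determine the gradient complexity of smooth strongly convex minimization up to a logarithmic factor; see [27] for recent work on dimension-dependent first-order complexity. A proximity operator with an arbitrary step is a much stronger oracle than a gradient.

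We show that the optimal rate for every $A$ is governed by one explicit spectral index. Each outlying eigenvalue costs a bounded number of evaluations per digit of accuracy, even when outliers occur at both ends of the spectrum. The remaining spectrum costs the square root of its condition number. These costs add, and no deterministic method improves on their best sum by more than an absolute factor.

Our algorithm draws on geometric descent and quadratic averaging [7, 8] and on the center-of-gravity method [13, 21]. A different combination of acceleration and cutting planes appears in [6]. The lower bound is a resisting oracle in the sense of [19], whose directions are chosen by an argument from discrepancy theory [4, 16].

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 evaluates the index in examples.

## 2. Preliminaries

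We denote the inner product and norm of $X$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and we work under the following hypotheses.

**Assumption 2.1 (Problem data).**

1. The function $\phi:X\to(-\infty,+\infty]$ is convex, lower semicontinuous and not identically $+\infty$.
2. The operator $A:X\to X$ is bounded and self-adjoint. The least and greatest points of its spectrum are $\alpha_1>0$ and $\alpha_2$, and $\kappa:=\alpha_2/\alpha_1$.

For $v\in X$ and $t>0$, let $\operatorname{Prox}^a_{t\phi}(v)$ be the minimizer of $y\mapsto\phi(y)+a(y-v,y-v)/(2t)$. The optimality conditions for the two proximity operators are

$$
z-\bar x\in\partial\phi(\bar x),\qquad\quad p=\operatorname{Prox}^a_{t\phi}(v)\iff t^{-1}A(v-p)\in\partial\phi(p).\tag{2.1}
$$

We omit a step length from (1.1) because it can be absorbed into $\phi$. In the terminology of [3, 23], $p$ is a *Type-3 approximation* of $\bar x$ with $\varepsilon$-precision if $p=\operatorname{Prox}_\phi(z+e)$ for some $e$ with $\|e\|\le\varepsilon$. Such points lie within $\varepsilon$ of $\bar x$ and can be used in the trust-region method of [3].

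### 2.1. The Cost Model and the Main Result

We count evaluations of the weighted proximity operator and nothing else.

**Definition 2.2 (Optimal Error).** A *method* receives $A$, $z$, a point $x_0$ and a radius $R>0$ with $\|x_0-\bar x\|\le R$. In each *call* it chooses $v\in X$ and $t>0$, and learns $p=\operatorname{Prox}^a_{t\phi}(v)$ and $\phi(p)$. Its choices and its output $\hat x$ are arbitrary deterministic functions of the information received. We set

$$
\mathcal E_N(A):=\inf_{\text{methods with }N\text{ calls}}\ \sup_{\phi,z,x_0,R}\ \frac{\|\hat x-\bar x\|}{R},
$$

and we let $\mathcal N(A,\varepsilon)$ be the least $N$ with $\mathcal E_N(A)\le\varepsilon$.

For a Borel set $J\subseteq\mathbb R$, let $X(J)$ be the corresponding spectral subspace of $A$.

**Definition 2.3 (Spectral Index).** With $k(\alpha,\beta):=\dim X(\mathbb R\setminus[\alpha,\beta])$, the *spectral index* of $A$ is

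$$
\nu(A):=\inf_{0<\alpha\le\beta}\Big\{k(\alpha,\beta)+\sqrt{\beta/\alpha}\Big\}.
$$

The infimum is unchanged if we require $[\alpha,\beta]\subseteq[\alpha_1,\alpha_2]$. The index is invariant under scaling and inversion of $A$, and $1\le\nu(A)\le\min\{\sqrt\kappa,\,1+\dim X\}$.

**Theorem 2.4 (Optimal Rate).** *Let Assumption 2.1 hold with $\kappa\ge2$, and let $\nu=\nu(A)$. For every $N\ge0$,*

$$
10^{-5}\,\nu^{-1/2}\exp\Big(-\frac{700N}{\nu}\Big)\ \le\ \mathcal E_N(A)\ \le\ 3\kappa^{1/6}\exp\Big(-\frac{N}{4000\,\nu}\Big).\tag{2.2}
$$

*Consequently, there are absolute constants $c,C,\varepsilon_0>0$ such that*

$$
c\,\nu(A)\log(1/\varepsilon)\ \le\ \mathcal N(A,\varepsilon)\ \le\ C\,\nu(A)\log(1/\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0/\kappa .
$$

The second statement follows from the first because, for $\varepsilon\le10^{-10}/\kappa$, both prefactors in (2.2) lie between $\varepsilon^{1/2}$ and $\varepsilon^{-1}$. The same order of calls suffices for Type-3 approximations; see Theorem 3.4.

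Some restriction like $\kappa\ge2$ is needed, since one call is exact when $\kappa=1$. We have not optimized the constants. The lower bound concerns methods that access $\phi$ only through calls, so it does not restrict solvers that exploit a formula for $\phi$.

### 2.2. Two Facts from Convex Geometry

The upper bound uses the following classical results.

**Lemma 2.5.**

1. *(Prékopa–Leindler) If $F,F_1,F_2\ge0$ are integrable on $\mathbb R^k$ and $F(\frac{w+w'}2)^2\ge F_1(w)F_2(w')$ for all $w,w'$, then $(\int F)^2\ge\int F_1\int F_2$.*
2. *(Grünbaum) A log-concave probability density on $\mathbb R^k$ gives mass at least $1/e$ to every closed half-space containing its mean.*

*Proof.* See [10] and [15], respectively. ∎

For $k=0$, we interpret integration as evaluation at the origin.

## 3. A Weighted Centroid Method

In this section we prove the upper bound. Fix $[\alpha,\beta]\subseteq[\alpha_1,\alpha_2]$ with $k:=k(\alpha,\beta)<\infty$, and set

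$$
V:=X(\mathbb R\setminus[\alpha,\beta]),\qquad m:=\sqrt{\beta/\alpha},\qquad t:=\sqrt{\alpha\beta},\qquad P:=400m+2k .
$$

We write $c^\perp$ for the orthogonal projection of a vector $c$ onto $V^\perp$.

### 3.1. Long Proximal Gradient Steps

Given $x\in X$, one call produces

$$
p=\operatorname{Prox}^a_{t\phi}\big(x-tA^{-1}(x-z)\big),\qquad s=t^{-1}A(x-p)-(x-z),\tag{3.1}
$$

and hence the quadratic function

$$
q_x(y):=\langle y-p,\ y-z+s\rangle .
$$

The step $t$ is generally too long for the iteration $x\leftarrow p$ to converge. We use it instead to locate $\bar x$ in the ball $\{q_x\le0\}$. The underlying inequality is familiar from projection methods for variational inequalities [24].

**Lemma 3.1.** *Let $x\in X$ and $c=\nabla q_x(x)$. Then $q_x(\bar x)\le0$ and*

$$
q_x(y)\ge\frac{\|c^\perp\|^2}{4m}+\langle c,y-x\rangle\qquad\forall\,y\in X.\tag{3.2}
$$

*Moreover, $\|\nabla q_x(y)\|\le4\kappa\|x-\bar x\|$ whenever $q_x(y)\le0$, and $p$ is a Type-3 approximation of $\bar x$ with precision $4\kappa\|x-\bar x\|$.*

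*Proof.* By (2.1), $s\in\partial\phi(p)$ and $z-\bar x\in\partial\phi(\bar x)$. Monotonicity of $\partial\phi$ gives $q_x(\bar x)\le0$.

Let $B=A/t$ and $g=x-p$. Then $x-z+s=Bg$, so $c=(I+B)g$ and

$$
q_x(y)=\langle c,B(I+B)^{-2}c\rangle+\langle c,y-x\rangle+\|y-x\|^2 .\tag{3.3}
$$

For $M\ge1$, we have $\lambda/(1+\lambda)^2\ge1/(4M)$ on $[1/M,M]$. The operator $B$ leaves $V$ and $V^\perp$ invariant, and its spectrum on $V^\perp$ lies in $[1/m,m]$. This proves (3.2).

The whole spectrum of $B$ lies in $[1/\kappa,\kappa]$. Taking $y=\bar x$ in (3.3) therefore gives $\|c\|\le4\kappa\|x-\bar x\|$. Next, the vector $p+s-z=(B-I)g$ has norm at most $\|c\|$. Its norm is the diameter of the ball $\{q_x\le0\}$, and so it bounds $\|\nabla q_x\|$ on that ball. Finally, $s\in\partial\phi(p)$ means that $p=\operatorname{Prox}_\phi(z+(p+s-z))$. ∎

Inequality (3.2) treats large and small outliers alike, because $\lambda/(1+\lambda)^2$ is invariant under $\lambda\mapsto1/\lambda$.

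### 3.2. The Algorithm and Its Convergence

The algorithm stores the maximum $\Psi_\ell$ of the quadratics found so far. Since $\Psi_\ell-\|\cdot\|^2$ is convex, $\Psi_\ell$ has a unique minimizer $\hat x_\ell$ over $X$, and a unique minimizer $\pi_\ell(w)$ over each slice $w+V^\perp$ with $w\in V$. Define

$$
\rho_\ell^2:=-\Psi_\ell(\hat x_\ell),\qquad \omega_\ell(w):=-\Psi_\ell(\pi_\ell(w)),\qquad J_\ell:=\int_V\max\{\omega_\ell(w),0\}^P\,dw .
$$

The function $\omega_\ell$ is concave, with maximum $\rho_\ell^2$. When $\rho_\ell>0$, let $\mu_\ell$ be the probability measure on $V$ with density $\max\{\omega_\ell,0\}^P/J_\ell$.

> **Algorithm 3.1 (Weighted Centroid Method).**
>
> **Require:** $z,x_0\in X$ and $R\ge\|x_0-\bar x\|$.
>
> Set $\Psi_0(y)=\|y-x_0\|^2-R^2$. For $\ell=0,\dots,N-1$:
>
> 1. If $\rho_\ell=0$, return $\hat x_\ell$.
> 2. Compute the centroid $x=\int\pi_\ell\,d\mu_\ell$.
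> 3. Make the call (3.1) at $x$ and set $\Psi_{\ell+1}=\max\{\Psi_\ell,q_x\}$.
>
> Return $\hat x_N$.

By Lemma 3.1, $\Psi_\ell(\bar x)\le0$. Strong convexity then gives the computable error bound

$$
\|\hat x_\ell-\bar x\|^2\le\Psi_\ell(\bar x)-\Psi_\ell(\hat x_\ell)\le\rho_\ell^2 .\tag{3.4}
$$

Dropping the index $\ell$, it also gives, for $w,w'\in V$ and $b\in V^\perp$,

$$
\Psi(\pi(w)+b)\ge-\omega(w)+\|b\|^2,\tag{3.5}
$$

$$
\omega\Big(\frac{w+w'}2\Big)\ge\frac{\omega(w)+\omega(w')}2+\frac14\|\pi(w)-\pi(w')\|^2 .\tag{3.6}
$$

In particular, $\pi$ is continuous. When $\omega(w)>0$, the point $\pi(w)$ lies in the initial ball. Hence the centroid exists and lies in that ball too.

The map $\pi$ is nonlinear, so Grünbaum's inequality does not apply to the image of $\mu$ under $\pi$. The next lemma shows that this image is nevertheless concentrated in every direction. Its proof adapts Maurey's derivation of concentration from the Prékopa–Leindler inequality [18].

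**Lemma 3.2.** *Suppose $\rho>0$ and let $x=\int\pi\,d\mu$. Then $\mu\{\omega\le\rho^2/2\}\le10^{-3}$, and every unit vector $u\in X$ satisfies*

$$
\int\langle u,\pi(w)-x\rangle^2\,d\mu(w)\le\frac{8\rho^2}{P}.
$$

*Proof.* Let $\hat w$ maximize $\omega$. On the set $\{0<\omega\le\rho^2/2\}$, concavity gives $\omega((w+\hat w)/2)\ge\frac32\omega(w)$. A change of variables shows that this set has $\mu$-measure at most $2^k(2/3)^P\le(2/3)^{400}$.

Now let $E_1,E_2\subseteq\{\omega>0\}$ be Borel sets such that $\|\pi(w)-\pi(w')\|\ge\delta$ for all $w\in E_1$ and $w'\in E_2$. For such a pair, put $\bar\omega=\omega((w+w')/2)\le\rho^2$. By (3.6),

$$
\sqrt{\omega(w)\omega(w')}\le\bar\omega-\delta^2/4\le\bar\omega\exp\big(-\delta^2/(4\rho^2)\big).
$$

Raising this to the power $P$ and applying Lemma 2.5.1 yields

$$
\mu(E_1)\,\mu(E_2)\le\exp\big(-P\delta^2/(2\rho^2)\big).
$$

Let $M$ be a median of $Z(w)=\langle u,\pi(w)\rangle$. Take $E_1=\{Z\le M\}$ and $E_2=\{Z\ge M+\delta\}$ within $\{\omega>0\}$, and then the reflected pair. This gives

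$$
\mu\{|Z-M|\ge\delta\}\le4\exp\big(-P\delta^2/(2\rho^2)\big).
$$

Integrating in $\delta^2$, we obtain $\int(Z-M)^2d\mu\le8\rho^2/P$, which bounds the variance of $Z$. ∎

We can now show that every call removes a fixed fraction of $J_\ell$.

**Lemma 3.3.** *If $\rho_\ell>0$, then $J_{\ell+1}\le\frac45J_\ell$.*

*Proof.* We again drop the index $\ell$. Let $x$ be the centroid and $c=\nabla q_x(x)$. Let $G$ be the set of $w\in V$ satisfying

$$
\langle c-c^\perp,\pi(w)-x\rangle\ge0,\qquad |\langle c^\perp,\pi(w)-x\rangle|\le\frac{8\rho\|c^\perp\|}{\sqrt P},\qquad\omega(w)>\frac{\rho^2}2 .
$$

The projection of $\pi(w)$ onto $V$ is $w$, and that of $x$ is the mean of $\mu$. By Lemma 2.5.2, the first condition holds with probability at least $1/e$. By Lemma 3.2 and Chebyshev's inequality, the other two fail with probabilities at most $1/8$ and $10^{-3}$. Thus $\mu(G)\ge0.24$.

Fix $w\in G$ and $b\in V^\perp$. If $\|b\|\ge2\rho/\sqrt P$, then (3.5) gives

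$$
\Psi(\pi(w)+b)\ge-\omega(w)+4\rho^2/P\ge-(1-4/P)\,\omega(w).
$$

Otherwise, (3.2) gives

$$
q_x(\pi(w)+b)\ge\frac{\|c^\perp\|^2}{4m}-\frac{10\rho\|c^\perp\|}{\sqrt P}\ge-\frac{100m\rho^2}{P}\ge-\frac{\rho^2}4\ge-\frac{\omega(w)}2 .
$$

Hence $\omega_{\ell+1}\le(1-4/P)\,\omega_\ell$ on $G$, while $\omega_{\ell+1}\le\omega_\ell$ everywhere. It follows that

$$
J_{\ell+1}/J_\ell\le1-0.24(1-e^{-4})\le\tfrac45 .\qquad∎
$$

**Theorem 3.4 (Upper Bound).** *Either Algorithm 3.1 returns $\bar x$, or*

$$
\|\hat x_N-\bar x\|\le\rho_N\le\sqrt2\,R\,\Big[(9\kappa)^k\,(4/5)^N\Big]^{1/(2P+2k)} .\tag{3.7}
$$

*One further call (3.1) at $\hat x_N$ gives a Type-3 approximation with precision $4\kappa\rho_N$. In particular, the upper bound in (2.2) holds.*

*Proof.* By (3.4), we may assume that $\rho:=\rho_N>0$. Every centroid lies within $2R$ of $\bar x$. By Lemma 3.1, each quadratic in $\Psi_N$ therefore has a gradient of norm at most $8\kappa R$ at $\hat x_N$.

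Set $\delta=\rho^2/(18\kappa R)$, which is at most $R$. For $w\in V$ with $\|w\|\le\delta$,

$$
\Psi_N(\hat x_N+w)\le-\rho^2+8\kappa R\delta+\delta^2\le-\rho^2/2 .
$$

Thus $\omega_N\ge\rho^2/2$ on a ball of radius $\delta$ in $V$. On the other hand, $\omega_0\le R^2$, and $\omega_0$ is positive only on a ball of radius $R$. Lemma 3.3 now gives

$$
\Big(\frac{\rho^2}{2R^2}\Big)^{P+k}(9\kappa)^{-k}=\Big(\frac{\rho^2}{2R^2}\Big)^{P}\Big(\frac\delta R\Big)^k\le\frac{J_N}{J_0}\le\Big(\frac45\Big)^N,
$$

which is (3.7). The Type-3 statement follows from Lemma 3.1. To obtain (2.2), choose $[\alpha,\beta]$ with $k+m\le1.1\,\nu$, so that $6k\le2P+2k\le880\,\nu$. ∎

For $\varepsilon\le1/2$, the algorithm thus reaches error $\varepsilon R$ in $O\big((k+m)\log(1/\varepsilon)+k\log\kappa\big)$ calls. The magnitude of the outliers enters only through the one-time cost $k\log\kappa$. The proof uses no function values, and it remains valid when $\partial\phi$ is replaced by any maximal monotone operator.

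## 4. A Matching Lower Bound

We answer the calls of an arbitrary method in blocks whose length $n$ is proportional to $\nu$. After each block, we shift the origin and magnify by a fixed factor, which leaves a problem of the same kind. The main difficulty is that $X$ may contain only $O(n)$ useful directions. They must be reused in every block without contradicting any earlier answer.

### 4.1. Coordinates, Records and Margins

We first extract two well-separated spectral subspaces.

**Lemma 4.1.** *Let $\kappa\ge2$. There are an integer $n\in[\nu/80,\nu]$ and numbers $0<\alpha<\beta$ with $X([\beta,4\beta])\ne\{0\}$ such that*

$$
U:=X((0,\alpha]),\qquad W:=X([\beta,\infty)),\qquad m:=\sqrt{\beta/\alpha}
$$

*satisfy one of the following:*

1. *$n=1$, $U\neq\{0\}$ and $m\ge4/3$;*
2. *$\dim U\ge6n$, $\dim W\ge6n$ and $m\ge26n$.*

*Proof.* If $\nu<40$, the first case holds with $\alpha=1.05\,\alpha_1$ and $\beta=\alpha_2/1.05$.

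Otherwise, let $n=\lfloor\nu/40\rfloor$, so that $\dim X\ge39n$. Define

$$
\alpha_*=\inf\{\lambda:\dim X((0,\lambda])\ge6n\},\qquad\beta_*=\sup\{\lambda:\dim X([\lambda,\infty))\ge6n\}.
$$

The spaces $X((0,\alpha_*))$ and $X((\beta_*,\infty))$ have dimension less than $6n$. Hence $\alpha_*\le\beta_*$ and

$$
40n\le\nu\le12n+\sqrt{\beta_*/\alpha_*}.
$$

The second case holds with $\alpha=1.05\,\alpha_*$ and $\beta=\beta_*/1.05$. Comparing the dimensions of $W$ and $X((\beta_*,\infty))$ shows that $X([\beta,\beta_*])\ne\{0\}$. ∎

Our hard instances have $z=x_0=0$, and $\phi$ depends only on the component in $U\oplus W$. A call leaves the remaining component of $v$ unchanged, and that component of $\bar x$ is zero. We may therefore assume that $X=U\oplus W$, and we write $x=x_U+x_W$.

For the rest of this section, orthogonality and subgradients refer to the inner product $(x,y):=a(x,y)/\sqrt{\alpha\beta}$, with norm $|\cdot|$. Put $H=\sqrt{\alpha\beta}\,A^{-1}$. The subspaces $U$ and $W$ are orthogonal and $H$-invariant, and

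$$
\|x\|^2=(Hx,x),\qquad|H^{-1}u|\le|u|/m\ \ (u\in U),\qquad|Hw|\le|w|/m\ \ (w\in W).\tag{4.1}
$$

In these terms, a call specifies $v$ and $r>0$, and returns the point $p$ for which $p+rs=v$ with some $s\in\partial\phi(p)$. The solution is characterized by $-H\bar x\in\partial\phi(\bar x)$.

A *record* is a triple $(p,s,f)\in X\times X\times\mathbb R$. It *answers* the call $(v,r)$ if $p+rs=v$. We associate with it

$$
f^*:=(s,p)-f,\qquad L(x):=(s,x)-f^* .
$$

A finite family of records is *consistent* if $L_j(p_i)\le f_i$ for all $i,j$. In that case $\phi=\max_iL_i$ satisfies $\phi(p_i)=f_i$ and $s_i\in\partial\phi(p_i)$. Conversely, the points, subgradients and values of one convex function always form a consistent family.

We measure the room left by a record with the two norms

$$
\gamma(x):=\big(|x_U|^2+|x_W|^2/n\big)^{1/2},\qquad\gamma_*(x):=\big(|x_U|^2/n+|x_W|^2\big)^{1/2}.
$$

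**Definition 4.2 (Margin).** A record has *margin* $\sigma>0$ if

$$
f\ge\sigma\,(1+\gamma(p))\qquad\text{and}\qquad f^*\ge\sigma\,(1+\gamma_*(s)).
$$

A consistent family is *safe* if its records have margins $\sigma_i\ge32$ with $\sum_i\sigma_i^{-2}\le n/512$.

*Recentering at* $\xi\in X$ replaces each record by

$$
\begin{aligned}
p'&=p-\xi,&\qquad f'&=f+(H\xi,p)-\tfrac12\|\xi\|^2,\\
s'&=s+H\xi,&\qquad f'^{*}&=f^*-(\xi,s)-\tfrac12\|\xi\|^2,
\end{aligned}\tag{4.2}
$$

and each call $(v,r)$ by $(v-\xi+rH\xi,\,r)$. It amounts to translating $\phi$ and adding an affine function. *Magnifying* by $Z\ge1$ replaces $(p,s,f)$ by $(Zp,Zs,Z^2f)$ and $(v,r)$ by $(Zv,r)$. It turns a margin $\sigma$ into a margin $Z\sigma$. Both operations are invertible, and both preserve consistency, the relation $p+rs=v$ and the optimality condition $s=-Hp$.

### 4.2. Answering a Block of Calls

The following proposition is the inductive step.

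**Proposition 4.3.** *Given a safe family, any $n$ successive calls can be answered so that the enlarged family is consistent and the following holds. There is $\xi\in X$ with $\|\xi\|^2\le2n/m$ such that, after recentering at $\xi$, each old record has margin $\sigma_i/4$ and each new record has margin $1/144$.*

*Proof in case 1 of Lemma 4.1.* Here $n=1$, so $\gamma=\gamma_*=|\cdot|$. Let $(v,r)$ be the call and put $\delta=1/8$. If $r\le1$, choose $\xi\in W$ with $|\xi|=1$. If $r>1$, choose $\xi\in U$ with $|H\xi|=1$. In both cases (4.1) gives

$$
|\xi|\le1,\qquad|H\xi|\le1,\qquad\|\xi\|^2\le1/m,\qquad|\xi-rH\xi|\ge\delta(1+r).
$$

Choose the sign of $\xi$ so that $|v-\xi+rH\xi|\ge\delta(1+r)$, and recenter at $\xi$. By (4.2), the old records have margins $(\sigma_i-1)/2\ge\sigma_i/4$. We work in the new coordinates, where $|v|\ge\delta(1+r)$.

Define

$$
g(x)=\delta\max\{|x|,\delta\}-\delta^2/2,\qquad\psi=\max\{g,\ \max_iL_i\}.
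$$

The margins imply that $\psi(p_i)=f_i$, and that $\psi=\delta^2/2$ on the ball $\{|x|\le\delta\}$. Answer the call with the record $(p,s,f)$ of $\psi$. This preserves consistency, and

$$
f\ge g(p),\qquad f^*\ge\delta|s|-\delta^2/2 .
$$

We claim that $|s|\ge\delta$. If $|p|\le\delta$, then $r|s|\ge|v|-|p|\ge r\delta$. If $|p|>\delta$, then

$$
|s|\,(|p|-\delta)\ge\psi(p)-\psi(\delta p/|p|)\ge\delta\,(|p|-\delta).
$$

Hence $f^*\ge g(s)$. Since $g(x)\ge(1+|x|)/144$ for all $x$, the new record has margin $1/144$. ∎

*Proof in case 2 of Lemma 4.1.* At the $j$-th call of the block, we choose unit vectors $u_j\in U$ and $w_j\in W$. Their partial sums are

$$
\eta_j=u_1+\dots+u_j,\qquad\zeta_j=w_1+\dots+w_j,\qquad\eta_0=\zeta_0=0 .
$$

We arrange that, after this call, every new record satisfies

$$
f-(\eta_j,p)\ge\max\{\tfrac14,\ \gamma(p)-2\},\qquad f^*-(\zeta_j,s)\ge\max\{\tfrac14,\ \gamma_*(s)-2\}.\tag{4.3}
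$$

**Choice of directions.** Let $(v,r)$ be the $j$-th call. We require $u_j$ and $w_j$ to be orthogonal to $v$, to $\eta_{j-1}$ and $\zeta_{j-1}$, and to the vectors $p$ and $s$ of the $j-1$ new records. This imposes at most $2n$ conditions in each of $U$ and $W$, and so leaves subspaces of dimension at least $4n$.

Within these subspaces, we choose $u_j$ and $w_j$ by Lemma A.1. We apply it to the following vectors, where $i$ runs over the old records:

$$
\frac{16\,(p_i)_U}{f_i},\ \ \frac{16\,(s_i)_U}{\sqrt n\,f_i^*}\quad\text{in }U,\qquad\qquad\frac{16\,(s_i)_W}{f_i^*},\ \ \frac{16\,(p_i)_W}{\sqrt n\,f_i}\quad\text{in }W .
$$

Each has norm at most $16/\sigma_i$, so the squared norms in either family sum to at most $n$. The lemma gives, for every old record and every $j$,

$$
|(\eta_j,p_i)|\le\frac{f_i}8,\qquad|(w_j,p_i)|\le\frac{f_i}{16},\qquad|(\zeta_j,s_i)|\le\frac{f_i^*}8,\qquad|(u_j,s_i)|\le\frac{f_i^*}{16}.\tag{4.4}
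$$

By orthogonality, $|\eta_j|^2=|\zeta_j|^2=j\le n$. For the same reason, the previous new records continue to satisfy (4.3) with index $j$.

**The answer.** Write $u=u_j$ and $w=w_j$, and define

$$
\begin{aligned}
g_1(x)&=\tfrac14+\big(\eta_{j-1}+\tfrac12(u-w),\,x\big),\\
g_2(x)&=\tfrac14+(\eta_j,x),\\
g_3(x)&=(\eta_j,x)+\gamma(x)-2 .
\end{aligned}
$$

Let $\psi$ be the maximum of $g_1$, $g_2$, $g_3$ and all existing $L_i$. Answer the call with the record $(p,s,f)$ of $\psi$.

Each of $g_1,g_2,g_3$ is at most $f_i$ at each existing $p_i$. For new records, this follows from (4.3) and orthogonality. For old records, it follows from (4.4) and $f_i\ge32(1+\gamma(p_i))$. Thus $\psi(p_i)=f_i$ and $s_i\in\partial\psi(p_i)$, so the enlarged family is consistent. The first inequality in (4.3) holds because $f\ge\max\{g_2(p),g_3(p)\}$.

**The second inequality in (4.3).** Set

$$
y=\zeta_j-\tfrac12(u+w),\qquad K=\{d\in X: n|d_U|^2+|d_W|^2\le1\}.
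$$

The support function of $K$ is $\gamma_*$, and $\gamma\le1$ on $K$. The pieces of $\psi$ obey the following upper bounds.

| Piece | at $y$ | at $\zeta_j$ | on $\zeta_j+K$ |
|---|---|---|---|
| $g_1$ | $-1/4$ | $-1/4$ | $5/4$ |
| $g_2$ | $-1/4$ | $1/4$ | $5/4$ |
| $g_3$ | $-1$ | $-1$ | $1$ |
| $L_i$, new record | $-1/4$ | $-1/4$ | $2$ |
| $L_i$, old record | $-f_i^*/2$ | $-f_i^*/2$ | $-f_i^*/2$ |

The first three rows follow by substitution, using

$$
\gamma(\zeta_j)\le1,\qquad\gamma(y)\le\tfrac32,\qquad\gamma_*(\eta_j)\le1,\qquad\gamma_*\big(\eta_{j-1}+\tfrac12(u-w)\big)\le\tfrac32 .
$$

The fourth row follows from (4.3) and orthogonality. The last follows from (4.4), the identity $y=\frac12(\zeta_{j-1}+\zeta_j-u)$ and the bound $\gamma_*(s_i)\le f_i^*/32$.

Let $L$ be the affine function of the record just created. Since $L\le\psi$, the last column gives $f^*-(\zeta_j,s)\ge\gamma_*(s)-2$. It remains to show that $L(\zeta_j)\le-1/4$.

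Suppose first that $(u+w,p)\ge0$. Since $p+rs=v$ is orthogonal to $u+w$, we have $(u+w,s)\le0$, whatever the step $r$. Hence

$$
L(\zeta_j)=L(y)+\tfrac12(u+w,s)\le\psi(y)\le-\tfrac14 .
$$

Suppose instead that $(u+w,p)<0$. Since $g_2-g_1=\frac12(u+w,\cdot)$, the piece $g_2$ is inactive near $p$. Therefore $L$ also minorizes the maximum of the other pieces, which is at most $-1/4$ at $\zeta_j$. This proves (4.3).

**Recentering.** After $n$ calls, let $\xi=\zeta_n-H^{-1}\eta_n$. By (4.1),

$$
\|\xi\|^2\le\frac{2n}m,\qquad|(H\zeta_n,p)|\le\frac nm\,\gamma(p),\qquad|(H^{-1}\eta_n,s)|\le\frac nm\,\gamma_*(s).
$$

Since $m\ge26n$, formula (4.2) gives, for every record,

$$
f'\ge f-(\eta_n,p)-\frac{1+\gamma(p)}{26},\qquad f'^{*}\ge f^*-(\zeta_n,s)-\frac{1+\gamma_*(s)}{26}.
$$

Moreover, $\gamma(\xi)\le2$ and $\gamma_*(H\xi)\le2$. Recentering therefore multiplies $1+\gamma(p)$ and $1+\gamma_*(s)$ by at most $3$.

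For a new record, combine (4.3) with the inequality $\max\{\frac14,\lambda-2\}\ge(1+\lambda)/13$. The resulting margin is $\frac13(\frac1{13}-\frac1{26})=\frac1{78}$. For an old record, (4.4) gives the margin $\frac13(\frac78\sigma_i-\frac1{26})\ge\sigma_i/4$. ∎

### 4.3. Completion of the Proof

Iterating Proposition 4.3 produces two functions that the method cannot distinguish.

**Theorem 4.4 (Lower Bound).** *Let $\kappa\ge2$, take $n$ and $m$ from Lemma 4.1, and set $z=x_0=0$ and $R=2\sqrt{n/m}$. For every method with $N$ calls, there is a maximum $\phi$ of finitely many affine functions such that $\|\bar x\|\le R$ and*

$$
\|\hat x-\bar x\|\ge\frac{R}{4\sqrt n}\,5000^{-\lceil N/n\rceil}.
$$

*In particular, the lower bound in (2.2) holds.*

*Proof.* Let $Z=5000$ and $E=\lceil N/n\rceil$. Add dummy calls so that there are exactly $E$ blocks. Start from the empty family, which is safe.

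In block $j=0,\dots,E-1$, apply Proposition 4.3, recenter at the resulting point $\xi_j$, and magnify by $Z$. The $n$ new records then have margin at least $32$, and the old margins have grown by a factor of at least $1250$. The sum of the inverse squared margins is at most

$$
\frac n{1024}+\frac{n}{512\cdot1250^2}\le\frac n{512},
$$

so the family is again safe.

Choose $b\in X([\beta,4\beta])$ with $|b|=1$. Then $1/(4m)\le\|b\|^2\le1/m$. In the final coordinates, either of the two records $(\pm b,\mp Hb,0)$ can be added consistently. Indeed, $m\ge\sqrt n$, so

$$
(\mp Hb,\ p_i\mp b)\le\gamma(p_i)+1\le f_i,\qquad L_i(\pm b)\le\gamma_*(s_i)-f_i^*\le0 .
$$

Both records satisfy the optimality condition $s=-Hp$.

Undoing the changes of coordinates, we obtain two polyhedral functions that give the same answers to all calls. Their solutions are

$$
\bar x_\pm=\sum_{j=0}^{E-1}Z^{-j}\xi_j\pm Z^{-E}b,\qquad\text{with}\qquad\|\bar x_\pm\|\le\frac{\sqrt{2n/m}}{1-1/Z}\le R .
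$$

The method returns the same $\hat x$ for both. For one of them, its error is at least $Z^{-E}\|b\|\ge RZ^{-E}/(4\sqrt n)$. The bound in (2.2) follows from $\nu/80\le n\le\nu$ and $80\log5000<700$. ∎

Theorems 3.4 and 4.4 together prove Theorem 2.4.

## 5. Examples

We now evaluate the index in several settings from PDE-constrained optimization. The symbol $\asymp$ denotes equality up to factors independent of the mesh size and the regularization parameter.

### 5.1. Mass Lumping and Sobolev Inner Products

In the Burgers example of [3, Section 5.1], the two inner products come from the consistent and the lumped mass matrix. The spectrum of $A$ lies in $[1,3]$ and fills this interval as the mesh is refined. On fine meshes, Theorem 2.4 gives $\mathcal N(A,\varepsilon)\asymp\log(1/\varepsilon)$. The weighted proximal gradient iteration used there (see also [17]) is therefore optimal up to a constant factor.

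The conclusion changes when $X$ carries the $H^1$ inner product and $a$ is the lumped $L^2$ inner product. On a quasi-uniform mesh of size $h$ in dimension $d$, the eigenvalues of $A^{-1}$ satisfy

$$
\lambda_j\asymp j^{2/d},\qquad1\le j\le M:=\dim X\asymp h^{-d}.
$$

After any $k\le M/2$ of them are deleted, there remain one with index at most $k+1$ and one with index at least $M/2$. Deleting the $k$ smallest is thus optimal up to constants, and

$$
\nu(A)\asymp\min_{k\ge0}\Big\{k+\Big(\frac M{k+1}\Big)^{1/d}\Big\}\asymp h^{-d/(d+1)} .
$$

In two dimensions, the optimal number of calls per digit is of order $h^{-2/3}$. The guarantees for accelerated and unaccelerated proximal gradient methods are of order $h^{-1}$ and $h^{-2}$.

### 5.2. Quasi-Newton Updates and Proximal Newton Steps

Quasi-Newton updates create outliers at both ends of the spectrum. The index is stable under such changes, however large they are.

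**Proposition 5.1.** *If either inner product is changed by a symmetric form of rank $k$, and the two remain equivalent inner products, then $\nu$ changes by at most $k$.*

*Proof.* By the spectral theorem, $k(\alpha,\beta)$ is the sum of two maximal dimensions: that of a subspace on which $a(x,x)-\alpha\|x\|^2$ is negative definite, and that of a subspace on which $a(x,x)-\beta\|x\|^2$ is positive definite. Suppose the perturbation has $k_+$ positive and $k_-$ negative squares. Then one of these dimensions grows by at most $k_+$, and the other by at most $k_-$. Hence $\nu$ grows by at most $k$. Reversing the perturbation gives the other inequality. ∎

For example, a rank-$k$ update of the Sobolev inner product above has index $O(k+h^{-d/(d+1)})$.

Next, consider a proximal Newton step in $L^2$ with Hessian $\tau I+K$. Here $\tau>0$ is a small control penalty, and $K$ is positive and compact with eigenvalues of order $j^{-\theta}$. The exponent $\theta=4/d$ corresponds to distributed control of a second-order elliptic equation with $L^2$ tracking. Since the eigenvalues of the Hessian accumulate at $\tau$,

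$$
\nu\asymp\min_{k\ge0}\Big\{k+\sqrt{1+(k+1)^{-\theta}/\tau}\Big\}\asymp\tau^{-1/(\theta+2)},\qquad\text{whereas}\qquad\sqrt\kappa\asymp\tau^{-1/2}.
$$

If $\phi$ is the indicator of a closed subspace, projected conjugate gradients solve this problem superlinearly [25]. Theorem 4.4 shows that no deterministic method based on calls has a superlinear guarantee over all convex $\phi$.

### 5.3. Composition with a Surjective Operator

Let $\phi(x)=\phi_1(Dx)$, where $D:X\to Y$ is bounded and surjective, and calls evaluate the proximity operator of $\phi_1$ in the Hilbert space $Y$. This is a case of the structured problem in [3, Section 4.1].

Minimizing first over $\{x:Dx=y\}$ shows that $D\bar x$ is the proximal point of $\phi_1$ at $Dz$ in the inner product $\langle(DD^*)^{-1}\cdot,\cdot\rangle_Y$. With this inner product on $Y$, the map

$$
y\mapsto z+D^*(DD^*)^{-1}(y-Dz)
$$

is an isometry that takes $D\bar x$ to $\bar x$. Theorem 2.4 therefore applies with $A=DD^*$. For first differences on $M+1$ nodes, the eigenvalues are $4\sin^2(j\pi/(2M+2))$ for $1\le j\le M$. Hence $\nu\asymp\sqrt M$, whereas $\sqrt\kappa\asymp M$.

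In all of these examples, Algorithm 3.1 needs the outlying eigenvectors and one $k$-dimensional log-concave integral per call, and we have not analyzed this arithmetic cost. We also leave open the complexity of randomized methods and the exact count at tolerances larger than $\varepsilon_0/\kappa$.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986).

[2] R. J. Baraldi and D. P. Kouri, *A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations*, Math. Program., 201 (2023).

[3] R. J. Baraldi, D. P. Kouri, and L. F. Maia, *Convergence analysis of an inexact proximal trust-region method*, arXiv preprint, September 2026.

[4] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981).

[5] S. Becker, J. Fadili, and P. Ochs, *On quasi-Newton forward–backward splitting: proximal calculus and convergence*, SIAM J. Optim., 29 (2019).

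[6] S. Bubeck and Y. T. Lee, *Black-box optimization with a politician*, ICML, 2016.

[7] S. Bubeck, Y. T. Lee, and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187, 2015.

[8] D. Drusvyatskiy, M. Fazel, and S. Roy, *An optimal first order method based on optimal quadratic averaging*, SIAM J. Optim., 28 (2018).

[9] M. P. Friedlander and G. Goh, *Efficient evaluation of scaled proximal operators*, Electron. Trans. Numer. Anal., 46 (2017).

[10] R. J. Gardner, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc., 39 (2002).

[11] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017).

[12] E. Gladin, M. Alkousa, and A. Gasnikov, *Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other*, Autom. Remote Control, 82 (2021).

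[13] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965).

[14] X. Li and Y. Yuan, *A decomposed bilevel search for variable-metric proximal gradient methods*, arXiv:2608.25557, 2026.

[15] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[16] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015).

[17] L. F. Maia et al., *An inexact weighted proximal trust-region method*, technical report, 2026.

[18] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal., 1 (1991).

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013).

[21] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965).

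[22] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[23] S. Salzo and S. Villa, *Inexact and accelerated proximal point algorithms*, J. Convex Anal., 19 (2012).

[24] M. V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., 34 (1996).

[25] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980).

[26] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[27] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.
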